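# Efficient Channel Codes from Denoisers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We turn the representation of mutual information as an integrated difference of mean-squared errors into a channel code. The construction takes a diffusion sampler for the input law and any denoiser, that is, any estimator of the input from the channel output and a Gaussian-corrupted copy of the input. Provided the squared errors concentrate, the code asymptotically achieves the reduction in squared error, integrated over a polynomially bounded range of signal-to-noise ratios. It runs in polynomial time apart from calls to these two routines. The channel is used once, on a $d$-dimensional input, and needs no product or Markov structure. We deduce polynomial-time codes within $d^{1-c}$ nats of the mutual information for every jointly log-concave input–output pair with a density oracle, output dimension $O(d)$, and polynomially bounded condition number. We obtain the same gap to capacity for binary channels whose noise is an Ising model with spectral width at most a constant below one and polynomially bounded field. For memoryless scalar channels with Gaussian input and a shared key, we show that moment-based approximations of mutual information are achievable rates.**

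## I. Introduction

Mutual information is an achievable rate for every information-stable channel [1], but the general proof decodes by exhaustive search. Efficient codes reach this rate for memoryless channels [2], [3] and for channels with mixing or hidden Markov memory [4], [5]. These constructions rely on cutting a block into many nearly independent pieces. When the noise is uniform on a high-dimensional convex body, or is a dense spin glass, such a decomposition need not exist.

We approach this problem through the identity

$$I(X;Y)=\frac12\int_0^\infty \mathrm{mmse}(X|\sqrt tX+N)-\mathrm{mmse}(X|\sqrt tX+N,Y)\,dt, \tag{1}$$

where $N$ is an independent standard Gaussian. It follows from the I-MMSE relation [6]. Alghamdi and Calmon [7], [8] made (1) into an estimator by replacing conditional expectations with polynomial regressions, and related neural estimators followed [9]. We ask whether the number produced by such a regression is a rate at which one can communicate efficiently.

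The answer is positive when the first term of (1) is kept exact and the squared errors concentrate. For a denoiser $f$, we achieve

$$R(f)=\frac12\int_0^T\big(\mathrm{mmse}(X|\sqrt tX+N)-\text{MSE of }f\text{ at }t\big)_+\,dt \tag{2}$$

up to an explicit loss (Theorem 1). The encoder generates its input with a diffusion sampler and places the message in the increments of the driving Brownian motion. The decoder uses $f$ to predict each increment from the earlier ones and $Y$. A random rotation makes this prediction behave like the output of a Gaussian channel, which a polar code can handle. The rates of these Gaussian channels add up to (2).

We draw three consequences.

- For jointly log-concave $(X,Y)$ with $X\in\mathbb R^d$, a density oracle, output dimension $O(d)$ and polynomial condition number, polynomial-time codes carry $I(X;Y)-d^{1-c}$ nats in one channel use (Theorem 3).
- For Ising noise on any graph, with spectral width at most $1-\alpha$ and polynomially bounded field, they come within $d^{1-c}$ nats of capacity (Theorem 4).
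- For memoryless scalar channels with Gaussian input, a keyed code designed from moments alone achieves the approximants of [7] when the output is finite, and those of [8] when the noise is additive (Theorem 5).

To our knowledge, no efficient codes with these guarantees were known for the first two classes. The rates are those of a given input law, which we optimize only in Theorem 4. The exponent $c$ is small, and our error bounds decay only polynomially.

The closest earlier idea is multistage decoding with an a posteriori detector, developed for intersymbol-interference channels in [10]. Thin Gaussian layers appear in sparse superposition codes [11], and the rate of a channel known only through a correlation is studied in [12]. A single regression step yields the nearest-neighbor rates of [13], [14], which are generally below $I(X;Y)$. Our sampler is Eldan's stochastic localization in the form described in [15], and diffusions were used for source coding in [16]. The proof of Theorem 2 follows the principle that concentration of free energy implies concentration of overlap [17].

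Section II fixes notation. Section III gives the component code, and Section IV the full construction. Section V treats mutual information and the first two applications, and Section VI treats moments. All proofs are in the appendices.

## II. Preliminaries

### A. Notation and Assumptions

Logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line. The input $X$ takes values in $\mathbb R^d$, $d\ge2$, with $\mathbb E|X|^2\le d$. The output $Y$ lies in any standard Borel space and is produced by a Markov kernel, the *channel*.

A *keyed code* has a random key that is known to both ends and independent of the uniformly distributed message. Its *size* is the number of messages. Its error probability is averaged over message, key and channel. Fixing the key gives an ordinary deterministic code. Running times count operations on real numbers, including elementary functions and random draws.

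### B. The Observation Process

Let $B$ be a standard Brownian motion independent of $(X,Y)$, and set

$$\theta_t=tX+B_t,\qquad m_t=\mathbb E[X|\theta_t],\qquad M(t)=\mathbb E|X-m_t|^2.$$

Thus $M(t)$ is the first term in (1). It is nonincreasing, and the estimator $\theta_t/(1+t)$ shows that $M(t)\le d/(1+t)$. We fix $T\ge2$ and write $\Lambda=\log(1+T)$, so that $\int_0^TM\le d\Lambda$.

We use two classical facts [18, Ch. 7]. The value $\theta_t$ is sufficient for $X$ given the path up to time $t$. Also, the *innovation*

$$W_t=\theta_t-\int_0^tm_s\,ds \tag{3}$$

is a Brownian motion in the filtration of $\theta$.

**Definition 1.** A *denoiser* is a measurable map $f$ producing estimates $f_t=f(t,\theta_t,Y)$ whose loss $L(t)=\mathbb E|X-f_t|^2$ is finite and integrable on $[0,T]$. Its *rate* and *fluctuation* are

$$R(f)=\frac12\int_0^T(M-L)_+\,dt,$$

$$\Omega(f)=\int_0^T\mathbb E\big||X-m_t|^2-M(t)\big|+\mathbb E\big||X-f_t|^2-L(t)\big|\,dt.$$

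**Definition 2.** A *sampler of accuracy* $\eta\in(0,1]$ consists of a finite grid in $[0,T]$ containing $0$, a drift $g$, and a randomized output map. Write $g_t=g(\tau,\theta_\tau)$, where $\tau$ is the last grid point not exceeding $t$. We require

$$\int_0^T\mathbb E|g_t-m_t|^2dt\le\eta^2. \tag{4}$$

We also require that the law of the output map at $\theta_T$ be within expected total variation $\eta$ of $P_{X|\theta_T}$.

For the exact drift on a grid of mesh $\delta$, the integral in (4) is at most $\delta d$, because $\mathbb E|m_t-m_\tau|^2=M(\tau)-M(t)$. Both $f$ and $g$ may use independent random seeds. Expectations then include the seeds, and the seeds belong to the key.

## III. Decoding from a Correlated Direction

Each layer of the code uses the following component, whose decoder needs only a lower bound on a correlation. The proof is in Appendix A.

**Lemma 1.** *For every $\rho\in[0,1]$ there is a set $\mathcal C$ of unit vectors in $\mathbb R^d$ with*

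$$\log|\mathcal C|\ge \frac{d\rho^2}2-\frac{d\rho^4}4-Cd^{1-c}$$

*and a randomized decoder with the following property. Fix $x\in[\rho,1]$. Let $u$ be uniform on $\mathcal C$, and let $p$ be uniform among the unit vectors with $\langle p,u\rangle=x$. The decoder recovers $u$ from $p$, without knowing $x$, with error probability at most $C/d$.*

*Encoding and decoding take $O(d^2\log^2d)$ operations. The set $\mathcal C$ can be found in randomized polynomial time, with failure probability at most $C/d$.*

## IV. The Code

### A. Encoder and Decoder

Fix a sampler, a denoiser and an integer $k\ge4\Lambda$. Set

$$r=e^{\Lambda/k}-1,\quad t_j=(1+r)^j-1,\quad I_j=[t_j,t_{j+1}),\quad \Delta_j=|I_j|=r(1+t_j).$$

Then $t_k=T$ and $\Lambda/k\le r\le2\Lambda/k\le1/2$.

A *design* specifies a time $s_j\in I_{j-1}$ and a threshold $\rho_j\in[0,\sqrt r]$ for each $1\le j<k$. Let $\mathcal C_j$ be the code of Lemma 1 for $\rho_j$. We take $\mathcal C_j$ to be a single vector if $j=0$ or $\rho_j=0$. A message is a tuple $(u_j)\in\prod_j\mathcal C_j$.

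For each layer, the key contains a uniformly random orthogonal matrix $U_j$, a chi variable $\chi_j$ with $d$ degrees of freedom, and a Brownian bridge on $I_j$. All of these are independent.

*Encoder.* Form the path $\widehat W$ whose increment over $I_j$ is

$$\sqrt{\Delta_j}\,\chi_jU_ju_j, \tag{5}$$

and fill it in with the bridges. Solve the finite recursion

$$\widehat\theta_t=\widehat W_t+\int_0^t\widehat g_s\,ds, \tag{6}$$

where $\widehat g$ is the sampler's drift evaluated along $\widehat\theta$. Apply the output map to $\widehat\theta_T$ and transmit the result. The paths are needed only at the grid points and at the times $t_j,s_j$.

*Decoder.* Having decoded $u_0,\dots,u_{j-1}$, recompute $\widehat\theta$ on $[0,t_j]$ and form

$$\widehat v_j=f(s_j,\widehat\theta_{s_j},Y)-\widehat g_{s_j}.$$

Decode $u_j$ from $U_j^{T}\widehat v_j/|\widehat v_j|$ by Lemma 1.

The performance of this code can be read off the original pair $(X,Y)$. Let $\cos_j(s)$ be the cosine of the angle between

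$$w_j=\theta_{t_{j+1}}-\theta_{t_j}-\int_{I_j}g_t\,dt\qquad\text{and}\qquad f_s-g_s,$$

with value $0$ if either vector vanishes.

**Proposition 1.** *The error probability is at most*

$$\Pr\{\cos_j(s_j)<\rho_j\text{ for some }j\text{ with }\rho_j>0\}+2\eta+Ck/d.$$

*For every message, the law of the transmitted vector, averaged over the key, is within total variation $2\eta$ of $P_X$.*

### B. From Squared Error to Correlation

For $1\le j<k$ and $s\in I_{j-1}$, define

$$G_j(s)=\Delta_{j-1}\big(M(s)-L(s)\big)_+,\qquad q_j=\Delta_j\big(M(t_{j-1})-M(t_{j+1})\big),$$

$$\rho_j^*(s)=\Big[\tfrac1d\big(G_j(s)-20r^{3/2}d-q_j/\sqrt r\big)_+\Big]^{1/2}. \tag{7}$$

Since $G_j\le rd$, we have $\rho_j^*\le\sqrt r$. Also put

$$\varphi(t)=\mathbb E\big||X-g_t|^2-M(t)\big|+\mathbb E\big||X-f_t|^2-L(t)\big|,\qquad\Phi=\int_0^T\varphi\,dt.$$

**Proposition 2.** *If $\rho_j^*(s)>0$, then*

$$\Pr\{\cos_j(s)<\rho_j^*(s)\}\le C\,\frac{\Phi+\Delta_j\varphi(s)+\sqrt d}{r^2d}.$$

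Propositions 1 and 2 are proved in Appendices B and C.

### C. Calibration from Samples

The design can be chosen from data. Take $\nu$ independent samples of $(X,Y)$, and give each its own Brownian motion and seeds. For each $j$, draw $k^2$ uniform candidate times in $I_{j-1}$. The *score* of a candidate $s$ is the smallest of its $\nu$ observed values of $\cos_j(s)$. Let $s_j$ be the candidate with the highest score, and let $\rho_j$ be that score clipped to $[0,\sqrt r]$.

The following is our main result. We prove it in Appendix D.

**Theorem 1.** *For any channel, any sampler of accuracy $\eta$, any denoiser $f$, and integers $k\ge4\Lambda$ and $\nu\ge1$, the calibrated keyed code has the following properties.*

1. *Its error probability, averaged over the calibration, is at most $2\eta+k^3/\nu+Ck/d$.*
2. *With probability at least $1-ke^{-k}-C\nu k^4(\Omega(f)+\sqrt d)/d$, the logarithm of its size is at least*
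$$R(f)-Cd\big(\Lambda^{3/2}k^{-1/2}+kd^{-c}\big). \tag{8}$$
3. *The encoder and decoder each run the sampler once, and the decoder evaluates $f$ at most $k$ times. They use $O(kd^2\log^2d)$ further operations. Calibration uses $\mathrm{poly}(d,k,\nu)$ operations and calls to the sampler and $f$.*

**Remark 1.** Reliability holds with no concentration assumption, since the fluctuation affects only the rate. For fixed $T$ and $\Omega(f)=o(d)$, a loss of $\varepsilon d$ nats requires $O(\varepsilon^{-2})$ evaluations of $f$, however large $d$ is.

## V. Achieving the Mutual Information

### A. Information Stability

For a nearly optimal denoiser, the fluctuation is controlled by a hypothesis of the kind used in classical coding theorems. Define the information densities

$$\imath_t=\log\frac{p(\theta_t|X)}{p(\theta_t)},\qquad \imath_t^Y=\log\frac{p(\theta_t|X)}{p(\theta_t|Y)},$$

and the excess risk $\mathcal E=\int_0^T\mathbb E\big|f_t-\mathbb E[X|\theta_t,Y]\big|^2dt$.

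**Theorem 2.** *If $\imath_t$ and $\imath_t^Y$ have variance at most $\sigma^2$ for $0<t\le2T+1$, then*

$$R(f)\ge I(\theta_T;Y)-\mathcal E/2,$$

$$\Omega(f)\le C\Lambda d^{2/3}(\sigma+\sqrt d)^{1/3}+2\mathcal E+4\sqrt{\mathcal Ed\Lambda}.$$

In particular, suppose $T$ is fixed, $\sigma=o(d)$, $\mathcal E=o(d)$ and $\eta\to0$. Taking $\nu=k^4$ and letting $k\to\infty$ slowly, we achieve $I(\theta_T;Y)-o(d)$ with vanishing error. The next statement is quantitative.

**Corollary 1.** *Fix $a\in(0,1/2]$ and $A\ge1$. Suppose that $T\le d^A$, $\sigma\le d^{1-a}$, $\mathcal E\le d^{1-a}$ and $\eta\le d^{-a}$. There is $c_a>0$ such that, for large $d$, the following holds with probability at least $1-d^{-c_a}$. Calibrating with at most $\sqrt d$ samples and drawing the key once gives a deterministic code with log-size at least $I(\theta_T;Y)-d^{1-c_a}$ and error probability at most $d^{-c_a}$.*

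Both results are proved in Appendix E. The two applications below are proved in Appendices F and G.

### B. Log-Concave Channels

**Theorem 3.** *Fix $A\ge1$. Let $(X,Y)$ be a centered log-concave vector in $\mathbb R^D$, with $X\in\mathbb R^d$ and $D\le Ad$. Assume that its covariance has eigenvalues in $[d^{-A},1]$, and that an oracle evaluates its density up to a constant factor.*

*For large $d$, a randomized algorithm constructs, with probability at least $1-d^{-c}$, a deterministic code for one use of $P_{Y|X}$ with*

$$\log(\text{size})\ge I(X;Y)-d^{1-c},\qquad\text{error probability}\le d^{-c}.$$

*All codewords lie in the support of $P_X$. Construction, encoding and decoding take $d^{O_A(1)}$ operations and oracle calls.*

For example, constrain the input to a convex body $K$, and let $Y=X+Z$ with independent log-concave noise $Z$. Take $X$ uniform on $K$. Assume that $X$ and $Z$ are centered, have density oracles, and have covariance eigenvalues between $d^{-A}$ and $d^A$. After rescaling, Theorem 3 and the entropy power inequality give efficient codes of log-size at least

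$$\frac d2\log\Big(1+\mathrm{vol}(K)^{2/d}e^{-2h(Z)/d}\Big)-d^{1-c}.$$

If $K$ is the ball of radius $\sqrt{Pd}$ and $\mathbb E|Z|^2=P_Zd$, no input has mutual information above $\frac d2\log(2\pi e(P+P_Z))-h(Z)$. The gap to capacity per coordinate is therefore at most $\frac12\log(1+P_Z/P)+o(1)$, which vanishes at high signal-to-noise ratio.

### C. Ising Noise

Let $Y=X\odot Z$ be the coordinatewise product on $\{\pm1\}^d$, where the noise is independent of the input and

$$\Pr\{Z=z\}\propto\exp\big(\tfrac12z^TJz+\langle b,z\rangle\big).$$

The capacity $\max_{P_X}I(X;Y)$ equals $d\log2-H(Z)$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $A\ge1$. Let $J$ be symmetric with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\alpha$, and let $|b|\le d^A$. For large $d$, a randomized algorithm given $(J,b)$ constructs, with probability at least $1-d^{-c}$, a deterministic code with*

$$\log(\text{size})\ge d\log2-H(Z)-d^{1-c},\qquad\text{error probability}\le d^{-c}.$$

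*Construction, encoding and decoding take time polynomial in $d$.*

The matrix $J$ may be dense and have entries of both signs. By Fano's inequality, no code with vanishing error has a higher asymptotic rate.

## VI. Achievable Rates as a Function of Moments

We return to polynomial denoisers. Let $X\sim\mathcal N(0,1)$ be the input of a scalar channel, and suppose $\mathbb EY^{2n}<\infty$ for some $n\ge1$. Write $\mathrm{pmmse}_n$ for the least mean-squared error among polynomials of total degree at most $n$, and set

$$R_n=\frac12\int_0^\infty\frac1{1+t}-\mathrm{pmmse}_n(X|\sqrt tX+N,Y)\,dt. \tag{9}$$

This depends only on the joint moments of $(X,Y)$ of order at most $2n$. The moment entropy of [8] is

$$h_n(Z)=\frac12\int_0^\infty\mathrm{pmmse}_n(Z|\sqrt tZ+N)-\frac1{2\pi e+t}\,dt.$$

**Theorem 5.** *For every $R<R_n$ there are keyed codes of length $d\to\infty$ and rate at least $R$, with polynomial-time encoders and decoders, that depend only on $R$ and these moments. Their error probability tends to zero on every memoryless channel having the same moments under a standard Gaussian input. The transmitted vector is within total variation $o(1)$ of $\mathcal N(0,I_d)$. Moreover:*

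- *If $Y=\sqrt PX+Z$, with $Z$ independent of $X$ and having a density, then $R_n=h_n(Y)-h_n(Z)$.*
- *If $Y$ takes finitely many values, the statement also holds with $R_n$ replaced by the approximant $I_n(Y;X)$ of [7]. The data are then $P_Y$ and the conditional moments of $X$ given $Y$ up to order $2n$.*

The proof is in Appendix H.

**Remark 2.** For additive noise, $R_1=\frac12\log(1+P/\mathrm{Var}\,Z)$ is the nearest-neighbor rate of [13]. If the moment generating function of $Z$ is finite everywhere, then [7, Prop. 1] and monotone convergence give $R_n\uparrow I(X;Y)$.

## Appendix A: Proof of Lemma 1

### A. A Code for the Gaussian Channel

We use the joint scaling theorem for polar codes [3]. For every binary-input symmetric memoryless channel and every power of two $\ell$, there is a polar code of length $\ell$ whose rate is within $C\ell^{-c}$ of capacity and whose error probability under successive cancellation is at most $C\exp(-\ell^c)$. The constants do not depend on the channel. Encoding and decoding take $O(\ell\log\ell)$ operations [2].

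Put $\sqrt\gamma=\rho-C_0/\sqrt d$ for a large constant $C_0$. If this is not positive, or if $d$ is bounded, a single codeword suffices. Otherwise, consider the Gaussian channel with inputs $\pm\sqrt\gamma$. The binary MMSE starts at $1$ and has slope at least $-1$. By the I-MMSE relation, the capacity is therefore at least $\gamma/2-\gamma^2/4$.

Use $\lfloor d/\ell\rfloor$ polar blocks with $\sqrt d/2<\ell\le\sqrt d$, fix the remaining coordinates, and divide by $\sqrt d$. This gives a set $\mathcal C$ of the stated size. It comes with a decoder $\mathsf D$ of error probability $e_0\le C/d$ for

$$y=\sqrt{\gamma d}\,u+N. \tag{10}$$

To find the information set, estimate each genie-aided bit error probability to within $d^{-3}$ by simulation, and keep the bits whose estimates are at most $2d^{-3}$. This retains every information bit of the code above and has total error at most $3d^{-2}$.

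### B. The Decoder

Given $p$, perform $\lceil Cd\log d\rceil$ independent trials. In each trial, draw uniformly a unit vector $\xi\perp p$, an angle $\beta\in[0,2\pi)$ and a radius $\lambda\in[0,4\sqrt d]$. Apply $\mathsf D$ to $\lambda(p\cos\beta+\xi\sin\beta)$. Among all codewords returned, output the one with the largest inner product with $p$.

We first show that $u$ is usually on the list. Let $e(\lambda,\psi)$ be the error probability of $\mathsf D$, averaged over $u$, on a uniform vector of length $\lambda$ at angle $\psi$ to $u$. Define

$$S=\{(\lambda,\psi):\lambda\le4\sqrt d,\ |\cos\psi|<\rho,\ e(\lambda,\psi)\le4e_0\}.$$

For the length and angle of (10), the three conditions fail with probabilities at most $1/8$, $1/8$ and $1/4$. The first and third bounds are Markov's inequality. The second holds for large $C_0$, since the component of $y$ along $u$ is $\sqrt{\gamma d}+O(1)$ and its orthogonal part has length $\sqrt d+O(1)$, with probability at least $7/8$.

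This component and this length have a joint density bounded by an absolute constant. Passing to polar coordinates gives $\int_S\lambda\,d\lambda\,d\psi\ge c$, and hence $\int_Sd\lambda\,d\psi\ge c/\sqrt d$.

Given $p$ and $\xi$, the cosine between a trial vector and $u$ is $a\cos(\beta-\beta_0)$ for some $\beta_0$ and some $a\in[\rho,1]$. Its density at $z\in(-\rho,\rho)$ is

$$\frac1{\pi\sqrt{a^2-z^2}}\ge\frac1{\pi\sqrt{1-z^2}}.$$

So the angle has density at least $1/\pi$ wherever $|\cos\psi|<\rho$. Each trial thus falls in $S$ with conditional probability at least $c/d$, and some trial does so with probability at least $1-1/d$.

The joint law of the trials' lengths and angles does not depend on $u$. Given these and $u$, each trial vector is uniform on its sphere, because the whole experiment is invariant under orthogonal maps fixing $u$. Hence $\mathsf D$ fails on the first trial in $S$ with probability at most $4e_0$.

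It remains to check the selection from the list. Let $e^*(x)$ be the probability that $p$ lies outside the cone

$$\{y:\langle y,u-u'\rangle>0\text{ for all }u'\in\mathcal C\setminus\{u\}\}.$$

The cone is preserved by adding positive multiples of $u$, so $e^*$ is nonincreasing. Nearest-neighbor decoding is optimal for (10), and the cosine in (10) is below $\rho$ with probability at least $7/8$. Thus $e^*(x)\le2e_0$ for $x\ge\rho$. The total error probability is at most $6e_0+1/d$. □

## Appendix B: Proof of Proposition 1

Fix a message. The increments (5) are independent with laws $\mathcal N(0,\Delta_jI_d)$, so $\widehat W$ is a Brownian motion. In particular, the joint law of $\widehat\theta$, the seeds, the transmitted vector and the output does not depend on the message.

The process $\theta$ solves the same recursion (6), driven by $W_t+\int_0^t(m_s-g_s)\,ds$. The relative entropy of a Brownian motion with adapted drift, with respect to Wiener measure, is at most half the expected energy of the drift [19, Prop. 1]. Apply this conditionally on the seeds. By (4) and Pinsker's inequality, $\theta$ and $\widehat\theta$, taken jointly with the seeds of $f$ and $g$, are within total variation $\eta/2$.

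By sufficiency of $\theta_T$, the output map adds at most $\eta$ to this distance. The channel is the same in both experiments and adds nothing. So the two experiments are within $2\eta$ of each other, which proves the second claim.

Now supply the decoder of each layer with the correct earlier layers. The actual decoder errs only if one of these aided decoders does. The matrix $U_j$ affects the transmission only through $U_ju_j$. Conditionally on the message, $\widehat W$, the seeds and the output, it is therefore uniform among orthogonal matrices with that value of $U_ju_j$.

It follows that $U_j^T\widehat v_j/|\widehat v_j|$ is uniform among unit vectors with a prescribed inner product with $u_j$. That inner product is the counterpart of $\cos_j(s_j)$ in the coded experiment, and it is independent of the message. Whenever it is at least $\rho_j$, Lemma 1 bounds the error in layer $j$ by $C/d$. A union bound and the total variation estimate finish the proof. □

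## Appendix C: Proof of Proposition 2

Write $I=I_j$, $\Delta=\Delta_j$, $w=w_j$, $v=f_s-g_s$ and $\zeta=B_{t_{j+1}}-B_{t_j}$. Set

$$e_t=|X-g_t|^2,\qquad \ell=|X-f_s|^2,\qquad\Psi=\Phi+\Delta\varphi(s)+\sqrt d,$$

$$Q=\int_I|g_t-g_s|^2dt,\qquad H=\int_I\langle X-g_t,\,g_t-g_s\rangle\,dt.$$

Since $\rho_j^*(s)>0$, we have $\Delta L(s)\le\Delta M(s)\le2rd$.

### A. A Likely Event

Let $\tau=r^2d$, and consider the event on which

$$\Delta|e_s-M(s)|,\quad\Delta|\ell-L(s)|,\quad\int_I|e_t-M(t)|\,dt,\quad|H|,\quad|\langle\zeta,v\rangle|,\quad\big||w|^2/\Delta-d\big| \tag{11}$$

are all at most $\tau$. We show that each has expectation at most $C\Psi$. For the first three, this follows from the definition of $\varphi$.

For the fourth, note that $\mathbb EQ\le2\int_I\mathbb Ee_t\,dt+2\Delta\mathbb Ee_s\le C\Psi^2$. By (3),

$$(X-g_t)\,dt=dW_t-dB_t+(m_t-g_t)\,dt.$$

The step process $g_t-g_s$ is adapted both to the filtration of $\theta$ and to that of $(X,B)$, with the seeds included. Two applications of the Itô isometry, together with Cauchy–Schwarz and (4), give $\mathbb E|H|\le3\sqrt{\mathbb EQ}$.

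For the fifth, $\zeta$ is independent of $v$, so

$$\mathbb E\langle\zeta,v\rangle^2=\Delta\mathbb E|v|^2\le2\Delta(\mathbb Ee_s+L(s))\le C\Psi^2.$$

For the sixth, $w/\sqrt\Delta$ is a standard Gaussian vector plus a vector of second moment at most $1$, by (3) and (4). Its expectation is therefore at most $5\sqrt d$.

By Markov's inequality, the event fails with probability at most $C\Psi/\tau$. We now work on this event.

### B. The Correlation

Expanding $X-g_s=(X-g_t)+(g_t-g_s)$ gives

$$Q=\Delta e_s-\int_Ie_t\,dt-2H\le q_j+4\tau.$$

Also $\Delta|v|^2\le2\Delta(e_s+\ell)\le12rd$. Put $z=\int_I(g_t-g_s)\,dt$. Then $|z|^2\le\Delta Q$, and so

$$2|\langle z,v\rangle|\le\sqrt r\,\Delta|v|^2+Q/\sqrt r\le16r^{3/2}d+q_j/\sqrt r.$$

Since $w=\Delta(X-g_s)-z+\zeta$,

$$\begin{aligned}\Gamma:=2\langle w,v\rangle-\Delta|v|^2&=\Delta(e_s-\ell)-2\langle z,v\rangle+2\langle\zeta,v\rangle\\&\ge\Delta(M(s)-L(s))-20r^{3/2}d-q_j/\sqrt r\\&\ge(1+r)\,d\,\rho_j^*(s)^2>0.\end{aligned}$$

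In particular, $\langle w,v\rangle>0$. Expanding $(\langle w,v\rangle/|v|-\Delta|v|)^2\ge0$ gives $\langle w,v\rangle^2/|v|^2\ge\Delta\Gamma$. Finally, $|w|^2\le(1+r)\Delta d$ by (11). Hence $\cos_j(s)\ge\rho_j^*(s)$. □

## Appendix D: Proof of Theorem 1

Part 3 follows from the construction and Lemma 1. The probability $Ck/d$ that a component code is not found is absorbed in the bounds of parts 1 and 2.

For part 1, consider a fresh sample. It can violate a positive threshold only if, for one of the at most $k^3$ candidates, its cosine is strictly the smallest among $\nu+1$ exchangeable values. This has probability at most $k^3/(\nu+1)$. Now apply Proposition 1.

For part 2, let $\overline G_j=\int_{I_{j-1}}(M-L)_+\,dt$, which is the average of $G_j$ over $I_{j-1}$. Call $s\in I_{j-1}$ *rich* if $G_j(s)\ge\overline G_j-2r^2d$.

**Lemma 2.** *If each threshold of a design satisfies $\rho_j\ge\rho_j^*(s)$ for some rich $s\in I_{j-1}$, then the log-size is at least (8).*

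*Proof.* In $\sum_jq_j/r$, the coefficient of $M(t_i)$ is at most $(1+r)(1+t_i)$ for $i=0,1$, and at most $2r(1+t_i)$ for $i\ge2$. As $(1+t_i)M(t_i)\le d$ and $rk\le2\Lambda$, we get $\sum_jq_j\le7r\Lambda d$.

The last interval contributes at most $rd$ to $\int(M-L)_+$, so $\sum_j\overline G_j\ge2R(f)-rd$. By (7),

$$\frac d2\sum_j\rho_j^2\ge R(f)-\tfrac12\big(rd+22kr^{3/2}d+7\sqrt r\Lambda d\big)\ge R(f)-C\sqrt r\Lambda d.$$

Lemma 1 loses at most a further $kr^2d/4+Ckd^{1-c}$. Substituting $r\le2\Lambda/k$ gives (8). □

Call $s\in I_{j-1}$ *calm* if $\Delta_{j-1}\varphi(s)\le\Phi/r$. A uniform time fails to be calm with probability at most $r$. It is rich with probability at least $2r$. Indeed, either every time is rich, or

$$\overline G_j\le rd\,\Pr\{\text{rich}\}+\overline G_j-2r^2d.$$

So a candidate is both rich and calm with probability at least $r\ge1/k$. Except with probability $ke^{-k}$, every layer has such a candidate. Fix one in each layer.

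By (4) and Cauchy–Schwarz, $\Phi\le\Omega(f)+1+2\sqrt{d\Lambda}$. At a calm time with $\rho^*_j(s)>0$, Proposition 2 and $r\ge\Lambda/k$ give a failure probability of at most

$$C\frac{\Phi+\sqrt d}{r^3d}\le Ck^3\,\frac{\Omega(f)+\sqrt d}d.$$

Take a union bound over the layers and the $\nu$ samples. Outside the failure event, $\rho_j\ge\rho_j^*(s)$ at each fixed candidate $s$, and Lemma 2 applies. □

## Appendix E: Proofs of Theorem 2 and Corollary 1

Let $M^Y(t)=\mathrm{mmse}(X|\theta_t,Y)$. The chain rule and the I-MMSE relation give

$$I(\theta_T;Y)=I(X;\theta_T)-I(X;\theta_T|Y)=\frac12\int_0^T(M-M^Y)\,dt.$$

Since $\int_0^T(L-M^Y)=\mathcal E$, the bound on $R(f)$ follows.

For the fluctuation, put $e_t=|X-m_t|^2$. The likelihood-ratio formula for the Gaussian channel [18, Ch. 7] reads

$$\imath_t=\int_0^t\langle X-m_s,dB_s\rangle+\frac12\int_0^te_s\,ds.$$

Fix $\varepsilon\in(0,1]$, and write $t'=t+\varepsilon(1+t)$ and $\sigma'=\sigma+\sqrt d$. The stochastic integral over $[t,t']$ has variance at most $d$. Hence

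$$\mathbb E\Big|\int_t^{t'}(e_s-M(s))\,ds\Big|\le4\sigma'.$$

For $s\in[t,t']$, the identity $e_t-e_s=\langle m_s-m_t,\,2X-m_s-m_t\rangle$ gives

$$|M(t)-M(s)|\le\mathbb E|e_t-e_s|\le2\sqrt{M(t)(M(t)-M(t'))}.$$

Combining the two bounds,

$$\mathbb E|e_t-M(t)|\le\frac{4\sigma'}{\varepsilon(1+t)}+4\sqrt{M(t)(M(t)-M(t'))}.$$

A change of variables gives $\int_0^TM(t')\,dt\ge(\int_0^TM-\varepsilon d)/(1+\varepsilon)$. Thus $\int_0^T(M(t)-M(t'))\,dt\le2\varepsilon d\Lambda$, and Cauchy–Schwarz yields

$$\int_0^T\mathbb E|e_t-M(t)|\,dt\le6\Lambda\big(\sigma'/\varepsilon+d\sqrt\varepsilon\big).$$

If $\sigma'\le d$, choose $\varepsilon=(\sigma'/d)^{2/3}$ to obtain $12\Lambda d^{2/3}\sigma'^{1/3}$. Otherwise the trivial bound $2d\Lambda$ suffices.

The same argument applies to $m_t^Y=\mathbb E[X|\theta_t,Y]$, with $\imath_t^Y$ and $M^Y$. Finally,

$$\int_0^T\mathbb E\big||X-f_t|^2-|X-m_t^Y|^2\big|\,dt\le\mathcal E+2\sqrt{\mathcal Ed\Lambda},$$

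and centering at most doubles this. Theorem 2 follows. □

Under the assumptions of Corollary 1, we get $\Omega(f)=O(d^{1-a/3}\log d)$. Apply Theorem 1 with $k=\lceil d^{\beta}\rceil$ and $\nu=k^4$, where $\beta=\min(a/30,c/2)$ and $c$ is the constant in (8). The failure probability, the loss per coordinate and the mean error probability are then bounded by negative powers of $d$. Markov's inequality over the calibration and the key gives the corollary. □

## Appendix F: Proof of Theorem 3

We use the following facts about a centered log-concave vector $V\in\mathbb R^D$ with density $e^{-U}$.

- (F1) $\mathrm{Var}\,U(V)\le D$ [20].
- (F2) $U(0)\le h(V)\le\min U+D$. The first inequality is Jensen's, and the second is in [21].
- (F3) If $V$ is isotropic, then $U(v)\le U(0)+D\log2$ for $|v|\le1/9$ [22, Thm. 5.14].
- (F4) $\Pr\{|V|>t(\mathbb E|V|^2)^{1/2}\}\le e^{1-t}$, even without centering [22, Lem. 5.17].

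We verify the hypotheses of Corollary 1 with $a=1/3$ and $T=d^AD^4$.

### A. Stability and Truncation

The vectors $\theta_t$, $(\theta_t,Y)$ and $Y$ are log-concave, and $\log p(\theta_t|X)$ has variance $d/2$. By (F1), $\sigma\le3\sqrt D$.

Next we show that $I(\theta_T;Y)\ge I(X;Y)-C$. Let $V$ be the isotropic linear image of $(X,Y)$. Under this map, the noise $(N/\sqrt T,0)$ has covariance at most $D^{-4}I$. Adding independent noise increases entropy, so

$$I(X;Y)-I(\theta_T;Y)\le h(X+N/\sqrt T,Y)-h(X,Y)\le h(V+D^{-2}N')-h(V),$$

where $N'$ is standard Gaussian in $\mathbb R^D$.

Let $S$ be an independent vector with independent coordinates of density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$, where $\delta=1/(9\sqrt D)$. Then $|S|\le1/9$, and the Fisher information of $S/D$ is $81\pi^2D^4$. Fisher information decreases under convolution, so de Bruijn's identity gives

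$$h(V+D^{-2}N')\le h(V+S/D+D^{-2}N')\le h(V+S/D)+400.$$

Entropy is at most cross-entropy. By convexity of $U$, (F2) and (F3),

$$h\Big(\frac{V+S/D}{1+1/D}\Big)\le\frac{h(V)+\mathbb EU(S)/D}{1+1/D}\le h(V)+\log2.$$

Hence $h(V+S/D)\le h(V)+2$, and the claim follows.

### B. Computing the Conditional Means

We use two standard algorithms for convex bodies given by a membership oracle, a known inner ball, and an outer ball, with polynomially bounded ratio of radii. Both take polynomial time for any inverse-polynomial accuracy. The first minimizes a convex function with polynomial Lipschitz constant [23, Ch. 4]. The second samples, in total variation, from a log-concave density on the body whose logarithm has polynomial Lipschitz constant [22].

Now let $e^{-U}$ be the density of $(X,Y)$, and fix an inverse-polynomial accuracy $\varepsilon$. Adjoin the coordinate $U(X,Y)-U(0)+E$, where $E$ is an independent standard exponential variable. The resulting vector has density proportional to $e^{-z}$ on the convex set

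$$\{(x,y,z):z\ge U(x,y)-U(0)\}.$$

Let $K$ be the intersection of this set with the ball of radius $\varrho=CD\log(e/\varepsilon)$. By (F1), (F2) and (F4), $K$ has probability at least $1-\varepsilon$. By (F3), it contains the ball of radius $r_0=d^{-A/2}/9$ about $(0,0,D+1)$.

Shrink $K$ about this point by the factor $1-\delta$, where now $\delta=\varepsilon/(C\varrho)$, and call the result $K'$. Its probability is at least $(1-\delta)^{D+1}e^{-2\delta\varrho}(1-\varepsilon)\ge1-2\varepsilon$. Each point of $K'$ is the center of a ball of radius $\delta r_0$ in $K$. So, with probability at least $1-2\varepsilon$, approximately minimizing $|y-Y|$ over $K'$ finds a ball of radius $\delta r_0/2$ in the slice $K\cap\{y=Y\}$.

Given $\theta_t$ and membership in $K$, the conditional density is proportional to

$$\exp\big(-z+\langle\theta_t,x\rangle-t|x|^2/2\big)$$

on $K$. Given also $Y$, it has the same form on the slice. Except with probability $\varepsilon$, $|\theta_t|$ is polynomially bounded, so both densities can be sampled. In any exceptional case we return $0$.

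In both settings we obtain a vector in the support of $P_X$, of norm at most $\varrho$, whose law is within expected total variation $C\varepsilon$ of the true posterior of $X$. This provides the output map.

The average of $\lceil1/\varepsilon\rceil$ such draws has variance at most $\varepsilon\varrho^2$. If $P$ and $P'$ are the true and sampled laws, its squared bias is at most $\|P-P'\|_1\int|x|^2d(P+P')$. By Cauchy–Schwarz and (F4), its mean-squared distance from the posterior mean is at most $C\sqrt\varepsilon\varrho^2$.

Taking $\varepsilon$ and the grid mesh to be small enough inverse powers of $d$ gives $\eta\le1/d$ and $\mathcal E\le1$. Sampling on $K$ with $t=0$ supplies the calibration samples, each within total variation $1/d$ of the true law. Corollary 1 completes the proof. □

## Appendix G: Proof of Theorem 4

Take $X$ uniform and $T=4\log d$. Each coordinate of $\mathrm{sign}(\theta_T)$ differs from that of $X$ with probability at most $d^{-2}$. So $H(X|\theta_T)=o(1)$, and

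$$I(\theta_T;Y)\ge d\log2-H(Z)-o(1).$$

The law of $X$ given $\theta_t$ is a product with mean $\tanh\theta_t$. This gives a polynomial-time sampler with $\eta\le1/d$.

Adding a multiple of the identity to $J$ does not change the noise, so assume $0\preceq J\preceq(1-\alpha)I$. By [24, Thm. 1], for every external field and every function $F$,

$$\mathrm{Var}\,F(Z)\le\alpha^{-1}\sum_i\mathbb E\,\mathrm{Var}\big(F(Z)\,|\,Z_{-i}\big). \tag{12}$$

Thus Glauber dynamics has spectral gap at least $\alpha/d$, and it mixes in polynomial time for polynomially bounded fields.

Given $(\theta_t,Y)$, the noise is an Ising model with the same $J$ and field $b+\theta_t\odot Y$. This field is polynomially bounded except with exponentially small probability. Averaging Glauber samples of $Y\odot Z$ therefore gives a polynomial-time denoiser with $\mathcal E\le1$. Glauber dynamics also supplies the calibration samples, each within total variation $1/d$.

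It remains to bound $\sigma$. We have $\theta_t\odot Y=tZ+B'_t$, where $B'$ is a Brownian motion independent of $Z$. With $F(u)=\log\mathbb Ee^{\langle u,Z\rangle}$,

$$\imath_t^Y=td+\langle Z,B'_t\rangle-F(tZ+B_t').$$

The middle term has variance $td$. Since $|\partial_iF|\le1$, the Gaussian Poincaré inequality and (12) bound the variance of the last term by $td+t^2d/\alpha$. The same calculation with $J=0$ and $b=0$ covers $\imath_t$. Hence $\sigma=O_\alpha(\sqrt d\log d)$, and Corollary 1 applies with $a=1/3$. □

## Appendix H: Proof of Theorem 5

Treat $d$ channel uses as one, with input $\mathcal N(0,I_d)$. Use the exact drift $\theta_t/(1+t)$ on a grid of mesh $d^{-2}$, and the exact Gaussian posterior as output map. Then $\eta\le d^{-1/2}$.

Let $f$ apply the optimal polynomial in each coordinate. Its coefficients and $L(t)/d$ depend only on the prescribed moments. Also $L(t)\le M(t)=d/(1+t)$, so $R(f)/d\uparrow R_n$ as $T\to\infty$. Fix $T$, and then $k$, so that (8) exceeds $Rd$ for large $d$.

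Choose a rich time $s_j$ in each interval and set $\rho_j=\rho_j^*(s_j)$. This design depends on the moments but not on $d$. By Lemma 2, its rate is at least $R$ for large $d$.

On any channel with the prescribed moments, the law of large numbers in $L^1$ gives $\varphi(t)/d\to0$ for every $t$. Dominated convergence gives $\Phi/d\to0$. Propositions 1 and 2 then show that the error probability tends to zero.

For a finite output alphabet, use a separate polynomial in $\theta_t$ for each output symbol. Since $\mathrm{pmmse}_n(X|\sqrt tX+N)=1/(1+t)$, the resulting integral is exactly $I_n(Y;X)$ of [7, Def. 3]. The rest of the argument is unchanged.

Finally, consider additive noise. Put $Z_s=Z+\sqrt sN$ and

$$J_n(Z_s)=\sup_{\deg q\le n}\big\{2\mathbb Eq'(Z_s)-\mathbb Eq(Z_s)^2\big\}.$$

Gaussian integration by parts gives $\mathrm{pmmse}_n(N|Z_s)=1-sJ_n(Z_s)$. Consequently $0\le J_n(Z_s)\le1/s$ and $\mathrm{pmmse}_n(Z|Z_s)=s-s^2J_n(Z_s)$. Substituting $t=1/s$ in the definition of $h_n$,

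$$h_n(Z)=\frac12\int_0^\infty\frac1{s+(2\pi e)^{-1}}-J_n(Z_s)\,ds.$$

Since $Y$ has the law of $Z_P$, it follows that $h_n(Y)-h_n(Z)=\frac12\int_0^PJ_n(Z_s)\,ds$.

On the other hand, $X=\theta_t/(1+t)+N/\sqrt{1+t}$ for a standard Gaussian $N$ independent of $(\theta_t,Z)$. With $s=P/(1+t)$, the pair $(\theta_t,Y)$ is an invertible linear image of $(\theta_t,Z_s)$, and $\theta_t$ is independent of $(N,Z_s)$. Averaging a polynomial over $\theta_t$ does not increase its error in estimating $N$. Therefore

$$\mathrm{pmmse}_n(X|\theta_t,Y)=\frac{1-sJ_n(Z_s)}{1+t}.$$

Inserting this in (9) gives $R_n=\frac12\int_0^PJ_n(Z_s)\,ds=h_n(Y)-h_n(Z)$. □
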